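\documentclass[pre,aps,onecolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{First- and second-order condensation transitions in large deviations of singular observables of expanding circle maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the probability $P_N(A)$ that the sum of an observable over $N$ steps of a $C^2$ expanding circle map is at least $A$. The observable has zero mean and nonzero asymptotic variance $\sigma^2$, and equals $|\ln|x-p||^q$ plus a Lipschitz function. For every point $p$ and every $q>0$, we prove that $-\ln P_N(A)$ is asymptotic to the least cost of combining a Gaussian fluctuation with one prescribed piece of trajectory, whenever this cost is large but $o(N)$. For the logarithm, $q=1$, we deduce that the recurrence of $p$ decides how the Gaussian regime ends. (i) A limiting large-deviation function with a first-order transition exists if and only if $p$ is periodic. (ii) Otherwise, the only transition that such a function can have is of second order. This occurs for the doubling map with $p$ the Thue--Morse constant, at $A\simeq\sigma^2N\ln8/\ln N$. (iii) For almost every $p$, the Gaussian exponent is correct for all $\sqrt N\ll A\ll N$. For $q=1$ and periodic $p$ we also find $P_N(A)$ up to a factor $1+o(1)$ throughout the window $A\asymp N^{2/3}$, including the critical point. This proves, for tail probabilities, the transition recently predicted by Defaveri and Smith.
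\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Sums along chaotic trajectories resemble sums of independent and identically distributed (i.i.d.) random variables in many ways. For a smooth observable of a uniformly expanding map, the sum over $N$ steps has Gaussian typical fluctuations, and deviations of order $N$ are exponentially rare \cite{Young90,Baladi}.

I.i.d.\ variables with a tail $e^{-x^\alpha}$, $0<\alpha<1$, behave differently. The Gaussian regime of their sum ends abruptly at a deviation of order $N^{1/(2-\alpha)}$, beyond which one summand carries a finite fraction of the excess. This first-order condensation transition was established by A.~V.~Nagaev \cite{Nagaev69}; see also \cite{EJU19,BKLP20}. Smith \cite{Smith25} described it beyond the leading order by combining a perturbative Cram\'er expansion with one big jump. He asked whether such transitions also occur in deterministic chaos.

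Logarithmic observables, $\varphi(x)=|\ln|x-p||^q$, are natural candidates. For $q=1$ they arise whenever a function with a zero at $p$ is multiplied along a trajectory. Nicol and T\"or\"ok \cite{NT20} showed that their large deviations need not be exponentially rare if $p$ is periodic, and Pontes \cite{Pontes26} gave stretched-exponential upper bounds. Nicol and Schindler \cite{NS26} proved that for periodic $p$ a small deviation of the time average has a log-probability of order $-N^{1/(1+q)}$, with unmatched constants. For the doubling map and $q=1$ they also proved exponential decay when $p$ is preperiodic but not periodic. The associated pressure is known to depend discontinuously on $p$ \cite{GLS26}; see also \cite{GKS25}. Finally, Defaveri and Smith \cite{DS26} predicted, by nonrigorous arguments and simulations, a first-order transition for $-\ln x$ under the doubling, tent and logistic maps, together with its subleading corrections. In their examples $p=0$ is a fixed point.

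In this paper we solve the leading-order problem for every $C^2$ expanding circle map and \emph{every} position of the singularity, assuming that the asymptotic variance is nonzero. One formula covers all probabilities that are small but not exponentially small in $N$. For $q=1$ it shows that the predicted first-order transition is specific to periodic points, and that quasiperiodic points such as the Thue--Morse constant produce a second-order transition instead. For $q=1$ and periodic $p$ we also prove the subleading-order theory.

Section \ref{sec:overview} defines the model and states the results. The general formula is proved in Section \ref{sec:leading}, and the order of the transition is determined in Section \ref{sec:G}. Section \ref{sec:sub} treats the subleading order, and Section \ref{sec:disc} contains a short discussion. Two calculations are placed in the appendices.

\section{Behavior at $N\gg1$: Model and overview of the results}
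\label{sec:overview}

\subsection{Model and typical fluctuations}

Let $T$ be a $C^2$ map of the circle $\mathbb R/\mathbb Z$ with $T'>1$. It has a unique absolutely continuous invariant probability measure $\mu=\rho\,dx$, and $\rho$ is positive and Lipschitz. The initial point $x$ is drawn from $\mu$, and $\langle\cdot\rangle$ denotes the average. We write $|x-x'|$ for the distance on the circle. Fix a point $p$ and $q>0$, and let
\be
D(x)=-\ln|x-p|,\qquad \varphi=D^q+g,\qquad S_N=\sum_{i=0}^{N-1}\varphi\circ T^i,\qquad P_N(A)=\mu(S_N\ge A),
\ee
where $g$ is Lipschitz and $\langle\varphi\rangle=0$. We call $D(x)$ the \emph{depth} of $x$. The limits
\be
\label{cumulants}
\sigma^2=\lim_{N\to\infty}\langle S_N^2\rangle/N,\qquad \kappa_3=\lim_{N\to\infty}\langle S_N^3\rangle/N
\ee
exist by Lemma \ref{lem:pert} below. \emph{We assume throughout that $\sigma>0$.}

For the doubling map $Tx=2x$, Fourier expansion gives $\sigma^2=\sum_{n\ \rm odd}|\sum_{j\ge0}\hat\varphi(2^jn)|^2$, where $n$ takes both signs. The term $n=1$ shows that $\varphi=-\ln|2\sin\pi(x-p)|$ satisfies our assumptions for all $p\ne1/2$.

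We write $a\simeq a'$ if $a/a'\to1$, and $a\asymp a'$ if the ratio is bounded away from $0$ and $\infty$. Positive constants $c,C$ may change from line to line.

\subsection{Large deviations for an arbitrary singular point}

Let $J_n(x)=\ln(T^n)'(x)$. Prescribing the initial point with precision $e^{-u}$ costs a factor of about $e^{-u}$ in probability. After $i$ steps the precision is about $e^{-(u-J_i)}$, so a depth greater than $u-J_i$ cannot be guaranteed. This motivates the deterministic \emph{gain function}
\be
\label{Gdef}
G(u)=\sup_x\sum_{i\ge0}\Big(\min\{D(T^ix),\,u-J_i(x)\}\Big)_+^q ,\qquad u\ge0,
\ee
where $a_+=\max(a,0)$. It is continuous and nondecreasing, and $u^q\le G(u)\le C(1+u)^{q+1}$. Define
\be
\label{Phidef}
\Phi_N(A)=\min_{u\ge0}\left\{u+\frac{(A-G(u))_+^2}{2N\sigma^2}\right\}.
\ee

\begin{theorem}
\label{thm:main}
For every $p$ and every $q>0$,
\be
-\ln P_N(A)\simeq\Phi_N(A)
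\ee
along any sequence of pairs $(N,A)$ with $\Phi_N(A)\to\infty$ and $\Phi_N(A)/N\to0$. In particular, this holds whenever $\sqrt N\ll A\ll N$.
\end{theorem}

We say that $P_N$ has the \emph{scaling form} $f$ with \emph{speed} $R_N$ if $1\ll R_N\ll N$ and
\be
\label{scaling}
-\lim_{N\to\infty}R_N^{-1}\ln P_N\big(y\sqrt{NR_N}\big)=f(y)\in(0,\infty)\qquad\text{for all }y>0 .
\ee
The limit is taken through all integers $N$. The scale $\sqrt{NR_N}$ is the one on which a Gaussian fluctuation has a cost of order $R_N$, and purely Gaussian behavior corresponds to the parabola $y^2/(2\sigma^2)$. For $0<\alpha\le1$ and $b>0$, let
\be
\label{fdef}
f_{\alpha,b}(y)=\min_{0\le z\le y}F(y,z),\qquad F(y,z)=bz^\alpha+\frac{(y-z)^2}{2\sigma^2}.
\ee
For $\alpha<1$ this is the function familiar from i.i.d.\ sums, and its first derivative jumps at a critical point \cite{Smith25}. For $\alpha=1$ it equals the parabola up to $y=b\sigma^2$ and the tangent line $by-b^2\sigma^2/2$ beyond it. Only the second derivative jumps, so the transition is of second order.

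\begin{corollary}
\label{cor}
(a) As $u\to\infty$, either $G(u)=O(u)$ or $G(u)/u\to\infty$. In the first case, $-\ln P_N(A)\simeq A^2/(2N\sigma^2)$ for $\sqrt N\ll A\ll N$, and $P_N(aN)$ decays at least exponentially for every $a>0$. In the second case, for every $a>0$,
\be
-\ln P_N(aN)\simeq\min\{u:G(u)\ge aN\}=o(N).
\ee
(b) If $1\ll R_N\ll N$ and $G(vR_N)/\sqrt{NR_N}\to(v/b)^{1/\alpha}$ for all $v>0$, then $P_N$ has the scaling form $f_{\alpha,b}$ with speed $R_N$.
\end{corollary}

\subsection{Order of the transition}

If $p$ is periodic, $m$ denotes its least period and $\chi=J_m(p)$. First, every exponent of the i.i.d.\ theory is realized.

\begin{theorem}
\label{thm:alpha}
$P_N$ has the scaling form $f_{\alpha,b}$ with speed $N^{\alpha/(2-\alpha)}$, and $-\ln P_N(aN)\simeq b(aN)^\alpha$ for $a>0$, in each of the following cases.

(a) $p$ is periodic and $q>0$. Then $\alpha=1/(q+1)$ and $b=[(q+1)\chi]^\alpha$.

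(b) $q>1$ and $p$ lies outside a set of Lebesgue measure zero. Then $\alpha=1/q$ and $b=1$.
\end{theorem}

For the logarithm we can describe all the scaling forms that occur. Fix $a>0$ and set
\be
D_n=-\ln|T^np-p|\quad(n\ge1),\qquad \xi_N=\frac{\ln[-\ln P_N(aN)]}{\ln N}.
\ee

\begin{theorem}
\label{thm:class}
Let $q=1$.

(i) If $p$ is periodic, then $P_N$ has the scaling form $f_{1/2,\sqrt{2\chi}}$ with speed $N^{1/3}$, and $\xi_N\to1/2$.

(ii) If $p$ is not periodic, then every scaling form is either the parabola or $f_{1,b}$ for some $b$. Moreover, $\limsup\xi_N\ge2/3$, and if $\xi_N$ converges then its limit is $1$.

(iii) $P_N(aN)$ decays exponentially if and only if
\be
\label{slow}
D_1+\dots+D_n=O(n).
\ee
In this case the parabola is the only scaling form. Condition \eqref{slow} holds for every nonrecurrent $p$ and for almost every $p$.

(iv) If $D_n=O(n)$ but \eqref{slow} fails, then $P_N$ has the scaling form $f_{1,1}$ with some speed $R_N\ge cN/\ln^2N$. For the doubling map and the Thue--Morse constant $p=0.01101001\ldots$ (in base $2$), the scaling is explicit:
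\be
\label{TM}
-\ln P_N\!\left(\frac{yN}{\ln N}\right)\simeq\frac{N}{\ln^2N}\,f_{1,\ln8}(y),\qquad -\ln P_N(aN)\simeq\frac{aN\ln8}{\ln N}.
\ee

(v) For $p$ in a dense $G_\delta$ set, $\liminf\xi_N=1/2$ and $\limsup\xi_N=1$.
\end{theorem}

\subsection{Subleading order for a periodic singular point}

Let $q=1$, let $p$ be periodic, and take $\alpha=1/2$ and $b=\sqrt{2\chi}$ in \eqref{fdef}. For $y>y_l=\frac32(\chi\sigma^4)^{1/3}$, the function $F(y,\cdot)$ has a nondegenerate local minimum at the largest root $z_*$ of $y=z+b\sigma^2/(2\sqrt z)$. The global minimum is at $z=0$ for $y<y_c=2^{1/3}y_l$, at $z_*$ for $y>y_c$, and at both points for $y=y_c$. For $A=yN^{2/3}$, define
\begin{align}
P_N^{\rm(hom)}(A)&=\frac{\sigma\sqrt N}{\sqrt{2\pi}\,A}\exp\left[-\frac{A^2}{2N\sigma^2}+\frac{\kappa_3A^3}{6\sigma^6N^2}\right],\label{hom}\\
P_N^{\rm(con)}(A)&=\frac{C_pN}{\sqrt{1-\frac14b\sigma^2z_*^{-3/2}}}\exp\left[-N^{1/3}F(y,z_*)+\frac{\kappa_3(y-z_*)^3}{6\sigma^6}\right],\label{con}
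\end{align}
where
\be
C_p=4\rho(p)\,e^{\bar g}\sinh(\chi/2),\qquad \bar g=g(p)+\sum_{j=1}^{m-1}\varphi(T^jp).
\ee

\begin{theorem}
\label{thm:sharp}
Let $q=1$, let $p$ be periodic, and fix $y_m\in(y_l,y_c)$. Uniformly for $y=A/N^{2/3}$ in compact subsets of $(0,\infty)$,
\be
\label{sharp}
P_N(A)\simeq P_N^{\rm(hom)}(A)+\one_{\{y\ge y_m\}}P_N^{\rm(con)}(A).
\ee
The same holds for the one-sided singularity $D(x)=-\ln[(x-p)\bmod1]$, with $C_p$ replaced by $C_p/2$.
\end{theorem}

This covers the three examples of \cite{DS26}. The doubling map with $-\ln x$ is the one-sided case. The tent and logistic maps are factors of $\theta\mapsto2\theta$ through $x=2|\theta|$ and $x=\sin^2\pi\theta$, the latter giving an overall factor of $2$ in the observable. In all three cases the Fourier coefficients with $n\ne0$ have positive real parts, so $\sigma>0$.

\section{Leading-order theory for an arbitrary singular point}
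\label{sec:leading}

We cut off the singularity at a depth $K$. The cutoff is low enough for perturbation theory to apply, and high enough for the deeper visits to have negligible entropy. The deep visits are then glued into a single piece of trajectory.

\subsection{Cylinders and the perturbative Cram\'er expansion}

We use the following standard facts \cite{Baladi,KH}. Cutting the circle at a fixed point of $T$ gives $d=\deg T$ full branches, and hence a sequence of digits for each point. An \emph{$n$-cylinder} is an arc on which the first $n$ digits are prescribed. Cylinders can be concatenated freely. We have $J_n\asymp n$, and the $n$-cylinder containing $x$ has length and measure $\asymp e^{-J_n(x)}$.

\emph{Bounded distortion} means the following. If $|x'-x|=O(e^{-J_n(x)})$, then $x'$ lies in one of $O(1)$ $n$-cylinders determined by $x$ and $n$, and
\be
\label{dist}
J_i(x')=J_i(x)+O(1),\qquad |T^ix'-T^ix|\le Ce^{J_i(x)}|x'-x|\qquad(i\le n).
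\ee

The transfer operator is defined by $\langle(\cL h)\,h'\rangle=\langle h\,(h'\circ T)\rangle$. In the norm $\|h\|=\sup|h|+\text{(total variation of $h$)}$, it satisfies
\be
\label{transfer}
\|\cL^nh-\langle h\rangle\|\le Ce^{-cn}\|h\|,\qquad \|\cL^n(\one_wh)\|\le C\mu(w)\|h\|,\qquad \cL^n\one_w\ge c\mu(w)
\ee
for every $n$-cylinder $w$.

For a large integer $K$, put $\varphi_K=\min(D,K)^q+g$, $S_n^K=\sum_{i<n}\varphi_K\circ T^i$ and $\cL_kh=\cL(e^{k\varphi_K}h)$. The next lemma is the usual spectral method \cite{RE83}, with the dependence on $K$ made explicit.

\begin{lemma}
\label{lem:pert}
The limits \eqref{cumulants} exist. There are $c_0>0$ and functions $\lambda=\lambda_K$, analytic and bounded on the disc $|k|\le2c_0K^{-q}$, such that on this disc
\be
\label{norm}
\|\cL_k^n\|\le Ce^{n\,{\rm Re}\,\lambda(k)}\quad(n\ge0),\qquad \ln\langle e^{kS_n^K}\rangle=n\lambda(k)+O(1)\quad(n\ge C).
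\ee
For $|k|\le c_0K^{-q}$,
\be
\label{lambda}
\lambda(k)=\tfrac12\sigma^2k^2+\tfrac16\kappa_3k^3+O\big(e^{-cK}|k|+K^{4q}|k|^4\big).
\ee
All bounds are uniform in $K$.
\end{lemma}

\begin{proof}
Since $\|\varphi_K\|\le CK^q$, we have $\|\cL_k-\cL\|\le Cc_0$ on the disc. For small $c_0$, perturbation theory for an isolated simple eigenvalue \cite{Kato} gives $\cL_k^n=e^{n\lambda(k)}[\Pi_k+O(e^{-cn})]$, where $\lambda$ is analytic and bounded, $\Pi_0h=\langle h\rangle$ and $\|\Pi_k-\Pi_0\|\le1/2$. As $\langle e^{kS_n^K}\rangle=\langle\cL_k^n1\rangle$, this proves \eqref{norm}. It also gives
\[
\ln\langle e^{kS_{n+1}^K}\rangle-\ln\langle e^{kS_n^K}\rangle=\lambda(k)+O(e^{-cn}).
\]
Fix $j\le3$, and let $\Delta_n$ be the $j$th cumulant of $S_{n+1}$ minus that of $S_n$. Cauchy's estimate and the bound $\langle|\varphi-\varphi_K|^3\rangle\le Ce^{-cK}$ show that $\Delta_n=\lambda_K^{(j)}(0)+O(e^{-cK})$ for both $n=K$ and $n=K+1$. Hence $\Delta_n$ converges exponentially fast, and $\lambda_K^{(j)}(0)$ is within $O(e^{-cK})$ of its limit. For $j=1,2,3$ these limits are $0,\sigma^2,\kappa_3$. Cauchy's estimate also bounds the Taylor remainder in \eqref{lambda}.
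\end{proof}

\begin{lemma}
\label{lem:chernoff}
Let $[a_j,a_j+n_j)$, $j=1,\dots,r$, be disjoint time intervals with $0\le a_j<N$. Let $w_j$ be $n_j$-cylinders and $E=\bigcap_jT^{-a_j}w_j$. Let $X$ be the sum of $\varphi_K\circ T^i$ over the $N'$ times $0\le i<N$ outside these intervals. Then for $0\le k\le c_0K^{-q}$,
\[
\int_Ee^{kX}d\mu\le C^{r+1}e^{N'\lambda(k)}\prod_j\mu(w_j).
\]
\end{lemma}

\begin{proof}
The integral is obtained by applying to the function $1$, alternately, powers of $\cL_k$ and the operators $h\mapsto\cL^{n_j}(\one_{w_j}h)$, and then averaging. Now use \eqref{transfer} and \eqref{norm}.
\end{proof}

\subsection{Gluing pieces of trajectories}

\begin{lemma}
\label{lem:glue}
(a) $G(2u)\le4^{q+1}G(u)$ for all $u\ge0$.

For every $\delta\in(0,1)$ there is $C_\delta$ such that the following hold.

(b) For $u\ge C_\delta$ there are $n$ and an $n$-cylinder on which $J_n\le(1+\delta)u$ and
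\be
\label{capped}
\sum_{i<n}\min\{D(T^ix),J_{n-i}(T^ix)\}^q\ge G(u)-C_\delta u .
\ee

(c) If $u_1,\dots,u_r\ge C_\delta$ and $u=\sum_ju_j$, then $\sum_jG(u_j)\le G((1+\delta)u)+C_\delta u$.
\end{lemma}

\begin{proof}
(a) Divide the times $i$ with $J_i(x)<2u$ into four groups, according to the integer part of $2J_i(x)/u$. In a group that starts at time $a$, we have $2u-J_i(x)\le2u\le4[u-J_{i-a}(T^ax)]$. So each group contributes at most $4^qG(u)$ to the sum defining $G(2u)$.

(b) Let $u\ge1$. Choose $x'$ that attains the supremum in \eqref{Gdef} to within $1$, and let $n$ be least with $J_n(x')\ge u$. For $x$ in the $n$-cylinder of $x'$, \eqref{dist} gives $J_n(x)\le u+C$ and $|T^ix-T^ix'|\le Ce^{-(u-J_i(x'))}$. Therefore
\[
\min\{D(T^ix),J_{n-i}(T^ix)\}\ge\min\{D(T^ix'),u-J_i(x')\}-C .
\]
For any $\eta>0$ and all $a\ge0$ we have $(a-C)_+^q\ge(1-\eta)a^q-C_\eta$. So on this cylinder the left side of \eqref{capped} is at least $(1-\eta)G(u)-C_\eta u$.

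Now concatenate the cylinders constructed in this way for $u$ and for $\delta u/2$. Concatenation can only increase the quantities $J_{n-i}$. By (a), $G(\delta u/2)\ge c_\delta G(u)$, so it suffices to choose $\eta$ with $(1-\eta)(1+c_\delta)\ge1$.

(c) Concatenate the cylinders given by (b) for $u_1,\dots,u_r$, and use any point of the resulting cylinder in \eqref{Gdef}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

If $\sqrt N\ll A\ll N$, then $\Phi_N(A)\le A^2/(2N\sigma^2)=o(N)$, and $\Phi_N(A)\to\infty$ because $G$ is locally bounded. It remains to prove the first assertion. Write
\be
\Phi=\Phi_N(A),\qquad \varepsilon=\sqrt{\Phi/N}\to0,\qquad K=\lceil\ln^2\varepsilon\rceil .
\ee
Then $K\gg\ln(1/\varepsilon)$, while $\varepsilon$ times any fixed power of $K$ tends to zero. In particular $K^q\Phi=o(N\varepsilon)$. By \eqref{lambda},
\be
\label{quad}
N'\lambda(k)=\tfrac12N\sigma^2k^2+o(\Phi)\qquad\text{for }k=O(\varepsilon),\ N'\simeq N .
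\ee
Fix $\delta\in(0,1)$.

\emph{Lower bound on $P_N$.} Let $u$ be a minimizer in \eqref{Phidef}, and let $B=(A-G(u))_+$. Then $u\le\Phi$ and $B\le\sqrt2\,\sigma N\varepsilon$. Let $w$ be the $n$-cylinder given by Lemma \ref{lem:glue}(b) for $u+\delta\Phi$. We have $n=O(\Phi)$, and $S_n\ge G(u)-o(N\varepsilon)$ on $w$. Since $\varphi\ge\varphi_K$, \eqref{transfer} gives
\[
P_N(A)\ge c\,e^{-(1+\delta)(u+\delta\Phi)}\,\mu\big(S^K_{N-n}\ge B+\delta N\varepsilon\big).
\]
By \eqref{norm}, \eqref{quad} and the G\"artner--Ellis theorem \cite{DZ}, $S^K_{N-n}/(N\varepsilon)$ obeys a large-deviation principle with speed $\Phi$ and rate $y^2/(2\sigma^2)$. Hence
\[
-\ln P_N(A)\le u+\frac{B^2}{2N\sigma^2}+C\delta\Phi+o(\Phi)=(1+C\delta+o(1))\Phi .
\]

\emph{Counting patterns.} We discard the null set of trajectories that hit $p$. Call a time $i<N$ \emph{deep} if $D(T^ix)>K$. For such $i$, let $n_i$ be least with $J_{n_i}(p)\ge D(T^ix)$. We call $[i,i+n_i)$ a \emph{binding interval}, borrowing the idea of bound periods from \cite{BC85}. Its length is at least $cK$. By bounded distortion, the digits of $x$ in this interval form one of $O(1)$ words determined by $n_i$, and
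\be
\label{bind}
D(T^ix)\le J_{n_i}(T^ix)+C .
\ee
The \emph{pattern} of $x$ consists of the union of its binding intervals, together with the digits of $x$ at these times. The \emph{size} of the pattern is the number of times in the union.

Take a minimal family of binding intervals that covers the union. No time lies in three members, and no member contains another. If the size is at most $s$, the family therefore has $r\le Cs/K$ members. The pattern is determined by the set of left endpoints, the set of right endpoints, and $r$ choices of words. So, for integers $s\ge\Phi$, the number of patterns of size at most $s$ is bounded by
\be
\label{count}
\sum_{r\le Cs/K}\binom{N+s}{r}^2C^r\le\exp\left[\frac{Cs}{K}\ln\frac{CK}{\varepsilon^2}\right]=e^{o(s)},
\ee
uniformly in $s$.

\emph{Upper bound on $P_N$.} Fix a pattern of size $s$. Its maximal runs of consecutive times number $r\le Cs/K$ and carry cylinders $w_1,\dots,w_r$. Define $E$ and $X$ from them as in Lemma \ref{lem:chernoff}. That lemma with $k=0$ gives $\mu(E)\le Ce^{-cs}$. By \eqref{count}, if $C_0$ is a large enough constant, all patterns with $s>C_0\Phi$ together have measure at most $e^{-2\Phi}$.

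Now let $s\le C_0\Phi$. Put $u_j=C_1-\ln\mu(w_j)$ with a large constant $C_1$, and $u=\sum_ju_j$. Then $u_j\ge cK$ and $u=O(\Phi)$. If the $j$th run starts at time $a$ and contains the deep time $i$, then \eqref{bind} gives $D(T^ix)\le u_j-J_{i-a}(T^ax)$. So the sum of $D^q$ over the deep times of this run is at most $G(u_j)$. All other contributions to $S_N$ from the runs total $O(K^qs)$. By Lemma \ref{lem:glue}(c), every point with this pattern satisfies
\[
S_N\le X+G((1+\delta)u)+o(N\varepsilon).
\]
Let $B$ be the smaller of $[A-G((1+\delta)u)]_+$ and $\sqrt2\,\sigma N\varepsilon$. Apply Markov's inequality and Lemma \ref{lem:chernoff} with $k=B/(N\sigma^2)$, and use \eqref{quad} and $r=o(\Phi)$. The points with this pattern and $S_N\ge A$ have measure at most
\[
\exp\left[-u-\frac{B^2}{2N\sigma^2}+o(\Phi)\right]\le\exp\left[-\frac{\Phi}{1+\delta}+o(\Phi)\right],
\]
where the last step is the definition of $\Phi$. By \eqref{count} there are only $e^{o(\Phi)}$ such patterns. Letting $\delta\to0$ in both bounds completes the proof. \hfill$\square$

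\subsection{Proof of Corollary \ref{cor}}

(a) Lemma \ref{lem:glue}(c), with all $u_j$ equal to a large $u_0$, gives $\liminf_{u\to\infty} G(u)/u\ge G(u_0)/(2u_0)-C$. This proves the dichotomy.

Suppose $G(u)\le C(1+u)$. For $1\ll A\ll N$, the convex function $u+(A-C-Cu)_+^2/(2N\sigma^2)$ is minimal at $u=0$. So $\Phi_N(A)\simeq A^2/(2N\sigma^2)$, and Theorem \ref{thm:main} gives the Gaussian exponent. If $\ln P_N(aN)=o(N)$ along a subsequence, then $\ln P_N(a_NN)=o(a_N^2N)$ along it for $a_N\to0$ sufficiently slowly. This contradicts the Gaussian exponent, so the decay is at least exponential.

Suppose $G(u)/u\to\infty$, and let $\ell=\min\{u:G(u)\ge aN\}$. Then $\Phi_N(aN)\le\ell=o(N)$, so a minimizer $u$ in \eqref{Phidef} satisfies $G(u)\ge aN-o(N)$. By Lemma \ref{lem:glue}(a,c), $G((1+\delta)^2u)\ge(1+c_\delta)G(u)-o(N)\ge aN$. Thus $\ell\le(1+\delta)^2\Phi_N(aN)$ for large $N$, and Theorem \ref{thm:main} applies.

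(b) For any speed $R_N$, put $\Gamma_N(v)=G(vR_N)/\sqrt{NR_N}$. Theorem \ref{thm:main} gives
\be
\label{fN}
-R_N^{-1}\ln P_N\big(y\sqrt{NR_N}\big)\simeq f_N(y):=\min_{v\ge0}\left\{v+\frac{(y-\Gamma_N(v))_+^2}{2\sigma^2}\right\}.
\ee
The minimizers are bounded. The monotone functions $\Gamma_N$ converge locally uniformly to $(v/b)^{1/\alpha}$, so $f_N\to f_{\alpha,b}$. \hfill$\square$

\section{Properties of the gain function and order of the transition}
\label{sec:G}

\subsection{Periodic and slowly recurrent points}
\label{sec:slow}

Let $p$ be periodic. Taking $x=p$ in \eqref{Gdef} gives $G(u)\ge\sum_{j\ge0}(u-j\chi)_+^q$. Conversely, given a small $\eta>0$, any two visits deeper than a suitable constant $C_\eta$ are at least $m$ steps apart, and $J_i$ grows by at least $\chi-\eta$ between them. So $G(u)\le\sum_{j\ge0}(u-j(\chi-\eta))_+^q+O(u)$. Hence
\be
\label{Gper}
G(u)\simeq\frac{u^{q+1}}{(q+1)\chi}.
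\ee
With Corollary \ref{cor}, this proves Theorems \ref{thm:alpha}(a) and \ref{thm:class}(i).

Next let $q\ge1$, and suppose that
\be
\label{slowq}
D_1^q+\dots+D_n^q=O(n).
\ee
This is clear for nonrecurrent $p$, and is proved for almost every $p$ in Appendix \ref{app:ae}. It implies $D_n\le Cn^{1/q}$. Fix $\eta\in(0,1)$, arbitrary if $q>1$ and sufficiently small if $q=1$. Suppose $D(x)\ge h\ge C_\eta$, and let $n$ be least with $J_n(p)>\eta h$. By \eqref{dist}, for $0<j<n$,
\[
|T^jx-T^jp|\le Ce^{-(1-\eta)h}\le\tfrac12e^{-D_j}.
\]
Hence $D(T^jx)\le D_j+1$ for these $j$. Also $J_n(x)\ge\eta h-C\ge\eta^2h$.

Split the sum in \eqref{Gdef} into consecutive blocks as follows. At the current time $i$, let $h=\min\{D(T^ix),u-J_i(x)\}$. If $h<C_\eta$, the block is a single step. Otherwise it is a \emph{long} block of $n$ steps, with $n$ as above. The blocks have total length $O(u)$. By \eqref{slowq}, all terms other than the first terms of long blocks therefore total $O(u)$.

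If the last long block starts at time $a$, its value of $h$ is at most $u-J_a(x)$, and the values of $h$ for the earlier long blocks sum to at most $J_a(x)/\eta^2$. Thus $G(u)\le(u/\eta^2)^q+O(u)$. For $q>1$ we conclude that $G(u)\simeq u^q$, which proves Theorem \ref{thm:alpha}(b). For $q=1$ we conclude that \eqref{slow} implies $G(u)=O(u)$.

\subsection{Approximation of $p$ by periodic points}
\label{sec:approx}

From now on $q=1$. For nonperiodic $p$, let $\tau(s)$ be the least period of a periodic point of depth at least $s$, and put
\be
M(u)=\sup_{1\le s\le u}\frac{s}{\tau(s)},\qquad H(u)=\frac{G(u)}{u}.
\ee
The function $\tau$ is a nondecreasing, left-continuous step function that tends to infinity.

A lift of $T^n-{\rm id}$ has derivative at least $\min T'-1>0$. So if $x$ and $T^nx$ both have depth at least $s$, then $T^n$ has a fixed point within $Ce^{-s}$ of $x$. That is, for some constant $C_2$,
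\be
\label{spacing}
\text{two visits of depth at least $s$ are at least $\tau(s-C_2)$ steps apart.}
\ee
Applied to the orbit of $p$, this shows that $D_n=O(n)$ if $M$ is bounded. Conversely, a point of period $n$ and depth $s$ forces $D_n\ge s-Cn$. So $M$ is bounded if and only if $D_n=O(n)$.

The second part of the next lemma is a geometric version of the Fine--Wilf periodicity lemma \cite{FW65}.

\begin{lemma}
\label{lem:M}
Let $p$ be nonperiodic. Then $cM(u)\le H(u)\le CM(u)\ln u$ for $u\ge2$. If $M$ is unbounded, there are arbitrarily large $s$ for which
\be
\label{plateau}
M(sM(s))\le CM(s),\qquad\text{and hence}\qquad H(sM(s))\le CH(s)\ln s .
\ee
\end{lemma}

\begin{proof}
Let $1\le s\le u$. A periodic point of period $\tau(s)$ and depth at least $s$ contributes at least $cu/\tau(s)$ terms of size at least $s/2$ to \eqref{Gdef}. This gives the lower bound.

The sum in \eqref{Gdef} is at most $\int_0^u\#\{i:J_i(x)<u,\ D(T^ix)\ge s\}\,ds$. The integrand is always $O(u)$. By \eqref{spacing}, it is at most $1+CuM(u)/(s-C_2)$ for $s\ge C_2+1$. This gives the upper bound.

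The digits conjugate $T$ to multiplication by $d$, for which distinct periodic points of periods $n,n'$ are at least $d^{-n-n'}$ apart. So two such points of $T$ are separated on each side by a whole $(n+n'+1)$-cylinder, and their distance is at least $e^{-C(n+n')}$.

If $M$ is unbounded, there are arbitrarily large $s$ such that $M(s)=s/\tau(s)$ and $\tau$ jumps immediately after $s$. For $s'>s$, the periodic points that realize $\tau(s)$ and $\tau(s')$ are distinct and at most $2e^{-s}$ apart. Hence $\tau(s')\ge cs$. It follows that $s'/\tau(s')\le CM(s)$ for $s<s'\le sM(s)$. Since $sM(s)\le s^2$, both parts of \eqref{plateau} follow.
\end{proof}

We can now finish Theorem \ref{thm:class}(iii). If $G(u)=O(u)$, then $p$ is nonperiodic by \eqref{Gper} and $M$ is bounded, so $D_n=O(n)$. Taking $x=p$ and $u=Cn$ with large $C$ in \eqref{Gdef} gives $D_1+\dots+D_n\le G(Cn)=O(n)$. Thus \eqref{slow} is equivalent to $G(u)=O(u)$, and Corollary \ref{cor}(a) applies.

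We turn to $\xi_N$. If $G(u)=O(u)$, then $\xi_N\to1$, since a single visit of depth $CN$ gives $P_N(aN)\ge ce^{-CN}$. Otherwise, by Corollary \ref{cor}(a), the upper and lower limits of $\xi_N$ are the reciprocals of the lower and upper limits of $\ln G(u)/\ln u$.

Let $p$ be nonperiodic. If $M$ is bounded, then $H(u)=O(\ln u)$ and $\xi_N\to1$. If it is unbounded, then at the points $u=sM(s)\ge M(s)^2$ of Lemma \ref{lem:M} we have $G(u)\le Cu^{3/2}\ln u$, so $\limsup\xi_N\ge2/3$. If $H(u)=u^{\theta+o(1)}$ with $\theta>0$, then $M(s)=s^{\theta+o(1)}$ and \eqref{plateau} gives $\theta(1+\theta)\le\theta$, which is false. This proves the claims about $\xi_N$ in Theorem \ref{thm:class}(ii).

For (v), note that $G(u)$ is continuous in $p$ for fixed $u$. For each $n$, consider the set of $p$ for which $G(u)>u^{2-1/n}$ for some $u>n$, and the set for which $G(u)<u^{1+1/n}$ for some $u>n$. Both are open. Both are dense, because the first contains all periodic points and the second contains almost every point. The intersection of all these sets has the required property.

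\subsection{No first-order transition for nonperiodic points}

Let $p$ be nonperiodic. We first observe that
\be
\label{nogrowth}
\text{there is no $V>1$ such that $H(Vu)\ge2H(u)$ for all large $u$.}
\ee
Otherwise $H(tu)\ge ct^\theta H(u)$ for some $\theta>0$, all $t\ge1$ and all large $u$. Then $M(s)\ge s^{\theta/2}$ for large $s$, so $H(sM(s))\ge cs^{\theta^2/2}H(s)$, contradicting \eqref{plateau}.

Suppose that $P_N$ has a scaling form $f$ other than the parabola, with speed $R_N$. In the notation of \eqref{fN}, $f_N\to f$. We have $\Gamma_N(1)\asymp1$. Indeed, by Lemma \ref{lem:glue}(a), a subsequence with $\Gamma_N(1)\to0$ would make $f$ the parabola, and one with $\Gamma_N(1)\to\infty$ would make $f=0$. For fixed $v$ and $\delta$, Lemma \ref{lem:glue}(c) gives
\be
\label{super}
\Gamma_N((1+\delta)jv)\ge j\,[\Gamma_N(v)-o(1)]\qquad\text{uniformly in }j=1,2,\dots
\ee
In particular $\Gamma_N(v)\ge cv$ for $v\ge2$ and large $N$. With $v=R_{N+1}/R_N$ we have $\Gamma_{N+1}(1)\simeq\Gamma_N(v)/\sqrt v$, so this $v$ is bounded by some $C_3$. Therefore
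\be
\label{cover}
\text{every large $u$ lies in $[R_N,C_3R_N]$ for some large $N$.}
\ee

Let $L=\sup_{v>0}\limsup_N\Gamma_N(v)/v\in(0,\infty]$. Given $0<L'<L$, choose $v$ with $\limsup_N\Gamma_N(v)>L'v$. Use \eqref{super} along a suitable subsequence with $j=\lceil y/(L'v)\rceil$, and let $\delta\to0$. This gives $f(y)\le y/L'+v$ for all $y$. For $V>2v$ and $y=L'(V-2v)$, it follows that $f_N(y)\le V$ for \emph{all} large $N$. By the definition of $f_N$, this forces $\Gamma_N(V)\ge y-\sigma\sqrt{2V}$. We conclude that
\be
\label{slope}
\lim_{V\to\infty}\liminf_N\frac{\Gamma_N(V)}{V}=\lim_{V\to\infty}\limsup_N\frac{\Gamma_N(V)}{V}=L .
\ee

If $L=\infty$, choose $V>1$ with $\Gamma_N(V)\ge2V\Gamma_N(C_3)$ for all large $N$. By \eqref{cover}, $G(Vu)\ge2VG(u)$ for all large $u$, contradicting \eqref{nogrowth}.

So $L<\infty$. By monotonicity, the approximation of $\Gamma_N(v)/v$ by $L$ in \eqref{slope} is uniform on each fixed compact range of large $v$. By \eqref{cover}, for any fixed $V$, every large $u$ equals $vR_N$ with $v\in[V,C_3V]$. Taking $V$ large shows that $G(tu)/G(u)\to t$ for every $t>0$. Together with \eqref{slope}, this gives $\Gamma_N(v)\to Lv$ for every $v$. By Corollary \ref{cor}(b), $f=f_{1,1/L}$. This completes the proof of Theorem \ref{thm:class}(ii).

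\subsection{The second-order transition}

Suppose that $D_n=O(n)$ and that \eqref{slow} fails. By Section \ref{sec:approx} and Corollary \ref{cor}(a), $H(u)\to\infty$, $H(u)=O(\ln u)$, and visits of depth at least $s$ are at least $cs$ steps apart.

Fix an integer $j$. Divide the terms of the sum defining $G(ju)$ into $j$ groups, the $l$th group consisting of the times with $(l-1)u\le J_i(x)<lu$. In this group, replace $ju-J_i(x)$ by $lu-J_i(x)$. The modified group sums to at most $G(u)$. The loss due to the replacement is at most
\[
\int_0^{ju}\#\{i:0<lu-J_i(x)\le s\le D(T^ix)\}\,ds\le Cju,
\]
because the times being counted lie in a window of length $O(s)$ and are $cs$ apart. Hence $G(ju)\le(j+o(1))G(u)$.

On the other hand, Lemma \ref{lem:glue}(c) gives $G(tu)\ge(t-1-o(1))G(u)$ for fixed $t$. Apply both bounds with $u/j$ in place of $u$, the second one with $tj$ in place of $t$, and let $j\to\infty$. We get $\liminf G(tu)/G(u)\ge t$ for every $t>0$. Replacing $t$ by $1/t$ shows that $G(tu)/G(u)\to t$.

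For large $N$, let $R_N\ge1$ solve $G(R_N)^2=NR_N$. Then $R_N\to\infty$ and $N=R_NH(R_N)^2$, so $cN/\ln^2N\le R_N\ll N$. Corollary \ref{cor}(b) gives the scaling form $f_{1,1}$.

For the doubling map and the Thue--Morse constant, Appendix \ref{app:TM} shows that $G(u)\simeq u\ln u/\ln8$. Corollary \ref{cor}, with $R_N=N/\ln^2N$, then gives \eqref{TM}. Theorem \ref{thm:class} is proved.

\section{Subleading-order theory for a periodic singular point}
\label{sec:sub}

We now prove Theorem \ref{thm:sharp}. In this section $q=1$, $K=\lceil\ln^2N\rceil$, $f=f_{1/2,b}$, and $A=yN^{2/3}$ with $y$ in a compact subset of $(0,\infty)$. All estimates are uniform in $y$. We abbreviate $Q=P_N^{\rm(hom)}$. Note that $Q(B+o(N^{1/3}))\simeq Q(B)$ for $B\asymp N^{2/3}$.

\subsection{Homogeneous phase}

\begin{lemma}
\label{lem:cramer}
Let $X$ be a bounded random variable with $|\langle e^{kX}\rangle|\le Ce^{N'{\rm Re}\,\lambda(k)}$ for complex $|k|\le2c_0/K$, where $N'=N+O(N^{1/3})$. Then ${\rm Prob}(X\ge B)\simeq Q(B)$, uniformly in $X$ and in $B\asymp N^{2/3}$.
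\end{lemma}

\begin{proof}
We use Cram\'er's change of measure. The function $a(k)=\langle e^{kX}\rangle e^{-N'\lambda(k)}$ is analytic and bounded, and $a(0)=1$. So $|a'(k)|\le CK$ for $|k|\le c_0/K$. Choose real $k\simeq B/(N\sigma^2)$ with $N'\lambda'(k)=B$. By \eqref{lambda},
\[
N'\lambda(k)-kB=-\frac{B^2}{2N\sigma^2}+\frac{\kappa_3B^3}{6\sigma^6N^2}+o(1).
\]
Under the law tilted by $e^{kX}$, the characteristic function of $X-B$ at $|t|\le K^{-4}$ is
\[
(1+O(K|t|))\exp\left[-\tfrac12N'\lambda''(k)t^2+O(NK^3|t|^3)\right],
\]
and $\lambda''(k)\to\sigma^2$. By Esseen's smoothing inequality \cite{Feller}, the tilted distribution function of $X-B$ is within $O(K^4/\sqrt N)$ of a centered Gaussian one with variance $N'\lambda''(k)$. The tilted average of $e^{-k(X-B)}\one_{\{X\ge B\}}$ is therefore
\[
\frac{1+o(1)}{k\sigma\sqrt{2\pi N}}+O\!\left(\frac{K^4}{\sqrt N}\right).
\]
The second term is relatively small, since $kK^4\to0$. Multiplying by $a(k)e^{N'\lambda(k)-kB}$ gives the result.
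\end{proof}

By \eqref{norm}, the lemma gives $\mu(S_N^K\ge A)\simeq Q(A)$. A deep time $i$ puts $T^ix$ in one of $O(1)$ cylinders with $O(K)$ digits and measure $O(e^{-K})$. These times contribute $O(K^2)$ to $S_N^K$. So Lemma \ref{lem:chernoff}, with $k=A/(N\sigma^2)$, gives
\[
\mu(S_N^K\ge A,\ \text{some time is deep})\le CNe^{-K}e^{-A^2/(2N\sigma^2)}=o(Q(A)).
\]
Since $S_N=S_N^K$ when no time is deep,
\be
\label{nodeep}
\mu(S_N\ge A,\ \text{no time is deep})\simeq P_N^{\rm(hom)}(A).
\ee

\subsection{Reduction to a single excursion}

Let $U$ be a small arc centered at $p$. On $U$ we have $D\circ T^m=D-\chi+O(e^{-D})$. So a point $x$ of large depth $u$ satisfies $D(T^{jm}x)=u-j\chi+O(e^{-(u-j\chi)})$ as long as these iterates stay in $U$. They do so for $jm\le n(u):=m\lfloor(\lfloor u\rfloor-C_4)/\chi\rfloor$, where $C_4$ is a large constant. The errors are summable, and hence
\be
\label{W}
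S_{n(u)}(x)=W(u)+O(1),\qquad W(u)=\frac{u^2}{2\chi}+\left(\frac{\bar g}{\chi}+\frac12\right)u .
\ee

Call a deep time $i$ an \emph{entry} if $i<m$ or $T^{i-m}x\notin U$. If its depth is $u$, its \emph{excursion} is the interval $[i,i+n(u))$. An excursion contains no other entry, so excursions are disjoint. Going back in steps of $m$ shows that every deep time lies in an excursion. Let $r$ be the number of entries.

The right side of \eqref{sharp} is at least $cN^{-1/6}e^{-N^{1/3}f(y)}$. We call a set \emph{negligible} if its intersection with $\{S_N\ge A\}$ has measure $O(N^{-2}e^{-N^{1/3}f(y)})$.

Fix the $r$ entry times and the integer parts $v_1,\dots,v_r\ge K$ of their depths. By bounded distortion, the digits in the $j$th excursion define one of $O(1)$ cylinders of measure $O(e^{-v_j})$. Lemma \ref{lem:chernoff} with $k=0$ bounds the measure of this configuration by $C^{r+1}e^{-\sum v_j}$. There are at most $N^r$ choices of entry times, and $Ne^{-K/2}$ tends to zero faster than any power of $N$. So the configurations with $\sum v_j>C_0N^{1/3}$ are together negligible if $C_0$ is large.

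For the other configurations, put
\[
\bar v=\Big(\sum_jv_j^2\Big)^{1/2},\qquad \Psi(u)=u+\frac{[A-u^2/(2\chi)]_+^2}{2N\sigma^2}.
\]
If $u^2/(2\chi)=zN^{2/3}$ with $z\le y$, then $\Psi(u)=N^{1/3}F(y,z)$. So $\min\Psi=N^{1/3}f(y)$. By \eqref{W}, the excursions contribute at most $\bar v^2/(2\chi)+O(N^{1/3})$ to $S_N$. Apply Lemma \ref{lem:chernoff} with $k=[A-\bar v^2/(2\chi)]_+/(N\sigma^2)$, for which $N'\lambda(k)=N\sigma^2k^2/2+O(1)$. This gives
\be
\label{crude}
\mu(\text{configuration},\ S_N\ge A)\le C^{r+1}\exp\Big[-\Psi(\bar v)-\Big(\sum_jv_j-\bar v\Big)\Big].
\ee
Now $\sum v_j-\bar v$ is at least half the sum of the $v_j$ other than a largest one. Summing \eqref{crude}, each entry other than that one yields a factor $CNe^{-K/2}$. Hence $\{r\ge2\}$ is negligible.

Let $r=1$, with integer depth $v$, and fix a small $\delta>0$. For $K\le v\le\delta N^{1/3}$ we have $\Psi(v)\ge\Psi(0)+v/2$, so these depths are negligible. For $y\ge y_m$, put $u_*=\sqrt{2\chi z_*}\,N^{1/3}$. By compactness, $\Psi(v)\ge\min\Psi+c_\delta N^{1/3}$ for all remaining $v$, unless
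\be
\label{window}
y\ge y_m\quad\text{and}\quad|v-u_*|\le\delta N^{1/3}.
\ee
Together with \eqref{nodeep}, this proves the theorem for $y<y_m$.

For $y\ge y_m$, take $\delta$ so small that $\Psi''\asymp N^{-1/3}$ and $A-W\asymp N^{2/3}$ on the window \eqref{window}. By \eqref{crude}, entries in this window that occur within $CN^{1/3}$ steps of time $0$ or time $N$ contribute $O(N^{2/3}e^{-\Psi(u_*)})=o(P_N^{\rm(con)})$. It remains to treat the other $N-O(N^{1/3})$ entry times.

\subsection{Condensed phase}

Let $i$ be such a time, and let $v\in K^{-1}\mathbb Z$ lie in the window \eqref{window}. Define
\[
I=\{v\le D<v+1/K\},\qquad E_{i,v}=\{T^ix\in I,\ T^{i-m}x\notin U\},\qquad n=n(v)+K .
\]
By invariance of $\mu$,
\be
\label{muE}
\mu(E_{i,v})=\mu(I)-\mu(U\cap T^{-m}I)\simeq2\rho(p)(1-e^{-\chi})e^{-v}/K .
\ee
Let $X=S_i^K+S^K_{N-i-n}\circ T^{i+n}$. Then
\[
\int_{E_{i,v}}e^{kX}d\mu=\Big\langle\cL_k^{N-i-n}\cL^n\big(\one_I\,\cL_k^m(\one_{U^c}\cL_k^{i-m}1)\big)\Big\rangle .
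\]
Each $n$-cylinder that meets $I$ has measure $O(e^{-v-cK})$, which is $o(\mu(I))$. Summing \eqref{transfer} over these cylinders gives $\|\cL^n(\one_Ih)\|\le C\mu(I)\|h\|$. By \eqref{norm} and \eqref{muE}, the conditional law of $X$ given $E_{i,v}$ therefore satisfies the hypothesis of Lemma \ref{lem:cramer}, with $N'=N-n$.

On $E_{i,v}$, \eqref{W} gives $S_N\ge X+W(v)-o(N^{1/3})$. If also $r=1$, then $S_N=X+W(v)+o(N^{1/3})$, the error being $O(N^{1/3}/K+K^2)$. Each point lies in at most $N$ of the sets $E_{i,v}$, and in at most one if $r=1$. Since $\{r\ge2\}$ is negligible, the remaining contribution to $P_N(A)$ is thus
\be
\label{integral}
(1+o(1))\sum_{i,v}\mu(E_{i,v})\,Q(A-W(v))\simeq2\rho(p)(1-e^{-\chi})N\int_{|u-u_*|\le\delta N^{1/3}}e^{-u}Q(A-W(u))\,du,
\ee
up to an additive error $O(N^{-1}e^{-N^{1/3}f(y)})$.

We evaluate the integral by Laplace's method. With $B=A-u^2/(2\chi)$,
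\[
Q(A-W(u))\simeq Q(B)\exp\left[\left(\frac{\bar g}{\chi}+\frac12\right)\frac{uB}{N\sigma^2}\right].
\]
At $u_*$ we have $B=B_*=(y-z_*)N^{2/3}$, and $\Psi'(u_*)=0$ means $u_*B_*=\chi N\sigma^2$. So the last factor equals $e^{\bar g+\chi/2}$ there. Moreover,
\[
\Psi''(u_*)=\frac{N\sigma^2}{B_*^2}\left(1-\tfrac14b\sigma^2z_*^{-3/2}\right).
\]
The Gaussian factor $\sqrt{2\pi/\Psi''(u_*)}$ combines with the prefactor of $Q(B_*)$ to give the square root in \eqref{con}. Since $2\rho(p)(1-e^{-\chi})e^{\bar g+\chi/2}=C_p$, the expression \eqref{integral} is asymptotic to $P_N^{\rm(con)}(A)$. Adding \eqref{nodeep} proves \eqref{sharp}.

For the one-sided singularity, Lemmas \ref{lem:pert}, \ref{lem:chernoff} and \ref{lem:cramer} hold with the same proofs. Take $U$ to be a small arc with left endpoint $p$. As $T^m$ preserves the two sides of $p$, the only change is that $I$ is one arc instead of two, which halves \eqref{muE}. \hfill$\square$

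\section{Summary and discussion}
\label{sec:disc}

We have shown that condensation transitions with anomalous scaling occur in deterministic chaos, which answers the question raised in \cite{Smith25}. For expanding circle maps and observables with one singularity $|\ln|x-p||^q$ and $\sigma>0$, the leading-order upper tail in the whole subexponential range is determined by $\sigma$ and the deterministic function $G$.

For $q=1$, each summand has an exponential tail wherever $p$ is placed, so the anomalous behavior is due entirely to correlations. Near a periodic point, one deep visit forces a long run of further visits. The gain is then quadratic in the cost, and the transition is of first order. A nonperiodic point can imitate a periodic one over some ranges of depth, but by Lemma \ref{lem:M} it cannot do so at all depths. At the Thue--Morse point each scale adds a comparable amount to the gain, which becomes $u\ln u$ up to a constant, and the transition is of second order.

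In the periodic case, Eq.~\eqref{sharp} has the same structure as the i.i.d.\ formula of \cite{Smith25}. The effective exponent $\alpha=1/2$ is exactly the threshold found there for asymmetric summands, so the third cumulant contributes a finite factor in both phases.

Our results concern tail probabilities rather than densities, and Theorem \ref{thm:class}(ii) does not restrict limits along subsequences of $N$. It would be interesting to find the prefactor at the second-order transition, and to learn whether a formula like \eqref{Phidef} holds for bounded observables of nonuniformly expanding maps.

\appendix

\section{Almost every point is slowly recurrent}
\label{app:ae}

We prove \eqref{slowq} for almost every $p$. On an $n$-cylinder $w$, the map $x\mapsto T^nx-x$ has derivative at least $c/\mu(w)$ and winds less than once around the circle. So $\mu\{p:|T^np-p|\le\eta\}\le C\eta$. By the Borel--Cantelli lemma, $D_n=O(\ln n)$ for almost every $p$.

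For $n=16^j$, divide the circle into $n^{1/4}$ equal arcs. By \eqref{transfer}, the number of times $1\le i\le n$ with $T^ip$ in a given arc $I$ has mean $n\mu(I)$ and variance $O(n\mu(I))$. By Chebyshev's inequality, the probability that some arc receives more than twice its mean is $O(n^{-1/2})$, which is summable in $j$. So for almost every $p$, every arc receives $O(n^{3/4})$ visits.

The arc containing $p$ and its two neighbors then contribute $O(n^{3/4}\ln^qn)$ to $\sum_{i\le n}D_i^q$. The other arcs contribute at most $Cn^{3/4}\sum_{1\le l\le n^{1/4}}\ln^q(n^{1/4}/l)=O(n)$. Monotonicity extends the bound to all $n$.

\section{The gain function of the Thue--Morse constant}
\label{app:TM}

The binary digits $t=t_0t_1\ldots$ of $p$ satisfy $t_0=0$, $t_{2i}=t_i$ and $t_{2i+1}=1-t_i$. We use two classical facts \cite{AS03,Queffelec}: $t$ contains no cube $www$ of a nonempty word $w$, and the word $011$ occurs in $t$ with frequency $1/6$, uniformly over long subwords.

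Since $t$ has no three equal consecutive digits, a point that shares exactly $n$ initial digits with $p$ has depth $n\ln2+O(1)$. Let $Z(w)$ be the total number of occurrences in the word $w$ of all nonempty prefixes of $t$. With $L=\lfloor u/\ln2\rfloor$, we get
\be
\label{GZ}
G(u)=\ln2\,\max_{|w|=L}Z(w)+O(L).
\ee
By cube-freeness, two occurrences of the prefix of length $n$, in any word, start more than $n/3$ places apart.

First let $w$ be a subword of $t$. The prefixes of lengths $3$ and $4$ occur in $t$ exactly where $011$ does. Two equal adjacent digits of $t$ always start at an odd position. So a prefix of length $n\ge5$ occurs only at even positions, and it occurs at $2i$ exactly when the prefix of length $\lceil n/2\rceil$ occurs at $i$. By induction, for $2^j<n\le2^{j+1}$ and $j\ge1$, its positions are $2^{j-1}$ times the positions of $011$.

These $2^j$ prefix lengths therefore contribute $(\frac13+o(1))|w|$ to $Z(w)$ as $|w|/2^j\to\infty$, and $O(|w|)$ in all cases. Summing over $j$,
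\be
\label{Zt}
Z(w)\simeq\tfrac13|w|\log_2|w|,\qquad\text{uniformly over subwords of $t$ as }|w|\to\infty .
\ee

Now let $w$ be any word of length $L$. Write $w=w_1w_2\cdots$, where each $w_a$ is the longest initial segment of the remaining word that is a subword of $t$. By the maximality of $w_{a+1}$, an occurrence of a prefix of $t$ that starts in $w_a$ ends in $w_a$ or $w_{a+1}$. For each length $n\le|w_a|+|w_{a+1}|$, at most three such occurrences cross the cut. Hence
\[
Z(w)\le\sum_aZ(w_a)+6L\le\left(\tfrac13+o(1)\right)L\log_2L .
\]
Together with \eqref{GZ} and \eqref{Zt}, this gives $G(u)\simeq u\ln u/\ln8$.

\begin{thebibliography}{99}
\bibitem{Young90} L.-S. Young, Trans. Amer. Math. Soc. \textbf{318}, 525 (1990).
\bibitem{Baladi} V. Baladi, \emph{Positive Transfer Operators and Decay of Correlations} (World Scientific, 2000).
\bibitem{Nagaev69} A. V. Nagaev, Theory Probab. Appl. \textbf{14}, 51 and 193 (1969).
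\bibitem{EJU19} N. M. Ercolani, S. Jansen and D. Ueltschi, \emph{Singularity analysis for heavy-tailed random variables}, arXiv:1509.05199.
\bibitem{BKLP20} F. Brosset, T. Klein, A. Lagnoux and P. Petit, arXiv:2007.08164.
\bibitem{Smith25} N. R. Smith, \emph{Subleading-order theory for condensation transitions in large deviations of sums of independent and identically distributed random variables}, arXiv:2503.19581.
\bibitem{NT20} M. Nicol and A. T\"or\"ok, \emph{A note on large deviations for unbounded observables}, Stoch. Dyn. \textbf{20}, 2050030 (2020).
\bibitem{Pontes26} A. Pontes, \emph{Large deviations for some unbounded observables in dynamical systems}, arXiv:2602.08178.
\bibitem{NS26} M. Nicol and T. I. Schindler, \emph{Large deviations for observables with logarithmic singularity and differentiability of the pressure function}, arXiv:2610.35221.
\bibitem{GLS26} P. Gohlke, G. Lamprinakis and J. Schmeling, \emph{On a family of singular potentials: Parameter dependence of thermodynamic characteristics}, arXiv:2603.19001.
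\bibitem{GKS25} P. Gohlke, M. Kesseb\"ohmer and T. I. Schindler, \emph{Generalized Thue--Morse measures: spectral and fractal analysis}, arXiv:2509.22109.
\bibitem{DS26} L. Defaveri and N. R. Smith, \emph{Dynamical phase transition for a logarithm observable in chaotic systems}, arXiv:2610.21288.
\bibitem{KH} A. Katok and B. Hasselblatt, \emph{Introduction to the Modern Theory of Dynamical Systems} (Cambridge University Press, 1995).
\bibitem{RE83} J. Rousseau-Egele, Ann. Probab. \textbf{11}, 772 (1983).
\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators} (Springer, 1966).
\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. (Springer, 1998).
\bibitem{BC85} M. Benedicks and L. Carleson, Ann. of Math. \textbf{122}, 1 (1985).
\bibitem{FW65} N. J. Fine and H. S. Wilf, Proc. Amer. Math. Soc. \textbf{16}, 109 (1965).
\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. (Wiley, 1971), Ch.~XVI.
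\bibitem{AS03} J.-P. Allouche and J. Shallit, \emph{Automatic Sequences} (Cambridge University Press, 2003).
\bibitem{Queffelec} M. Queff\'elec, \emph{Substitution Dynamical Systems: Spectral Analysis}, 2nd ed. (Springer, 2010).
\end{thebibliography}

\end{document}
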